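# One Long Busy Period: Large Deviations of Stochastic Gradient Descent with Adaptive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When stochastic gradient descent (SGD) learns the price and capacity of a queue from the queue's own data, its expected error decays as it would with independent samples. We show that its large errors do not. With step size $\eta$, a spike of height $\delta$ in the loss has probability $\exp(-(V(\delta)+o(1))/\sqrt\eta)$, although all primitives are light-tailed and independent samples would give an exponent of order $1/\eta$. We identify $V$ through a fluid control problem in which the queue and the iterate move on the same time scale, and we compute it explicitly for small $\delta$. Almost sure convergence holds exactly when $\eta_t(\log t)^2\to0$. In capacity sizing, updating after every customer makes spikes exponentially rarer than updating once per busy period. With a nonconvex capacity cost, constant-step SGD settles at the largest local minimizer, however poor its loss.

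## 1. Introduction

Pricing and capacity sizing in a $GI/GI/1$ queue lead to the problem
$$
\min_{\theta=(\mu,p)\in\Theta}\ \ell(\theta)=h_0\lambda(p)\Big(\mathbb E_{\pi_\theta}[W]+\frac1\mu\Big)+c(\mu)-p\lambda(p).\tag{1}
$$
Here $\mu$ is the service rate, $p$ the price, $\lambda(p)$ the arrival rate, $c(\mu)$ the capacity cost and $h_0>0$ the holding cost. The waiting time $W$ is evaluated under the stationary law $\pi_\theta$. This law is unknown. Data come from running the queue, so every decision affects the data that follow.

Che, Dong and Tong (2024) call such data *adaptive*. They show that SGD with one update per customer attains nearly the convergence rates known for independent samples, in expectation. Their experiments also display a behavior that those rates do not describe. With steps $t^{-1/2}$ and neither projection nor averaging, the loss keeps jumping by orders of magnitude (their Figure 3). This suggests a question: *how likely is a spike in the loss, and is it as unlikely as it would be with independent samples?*

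It is far more likely, even when the iterates are confined to a set on which the queue is stable. The gradient estimator contains the total work that has arrived in the current busy period. Over a busy period of $n$ customers this quantity grows linearly, so the iterate moves by about $\eta n^2$. A busy period of length $\eta^{-1/2}$ therefore gives the iterate a *kick* of order one, and its probability is exponentially small only in $\eta^{-1/2}$. During the kick, SGD raises capacity and price, which works to end the busy period. To find the exponent, one has to follow the queue and the iterate together.

We obtain four results.

1. We determine the logarithmic asymptotics of the probability of a spike for steps $t^{-q}$, $0<q<1$, and of the time until a spike for a constant step.
2. We give a necessary and sufficient condition on regular step sequences for almost sure convergence.
3. We show that full adaptivity strictly increases the exponent in capacity sizing, and that clipping the estimator nearly restores the order $1/\eta$.
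4. We show that SGD has a systematic preference for excess capacity among local minima.

Section 2 states the first two results, and Sections 3 and 4 the other two. Section 5 evaluates the exponent in an $M/M/1$ example, and Section 6 concludes. Proofs are in the appendices.

### Literature Review

Sample-path derivatives have long been used to optimize queues (Fu 1990, Chong and Ramadge 1993, L'Ecuyer and Glynn 1994). For problem (1), Chen, Liu and Hong (2020) bound the regret of a batch method. Li, Liang, Chen and Zhang (2023) obtain the optimal mean-square rate and a functional central limit theorem for single-sample updates. Li, Luo and Zhang (2026) develop concentration bounds for stochastic approximation with adaptive Markov data. To our knowledge, neither the speed nor the rate of large deviations has been identified for this algorithm. Our analysis draws on three other lines of work.

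First, the classical large deviations theory of stochastic approximation has speed $1/\eta$. See Dupuis and Kushner (1989) and Kushner and Yin (2003), and Hult et al. (2025) for state-dependent Markov noise. Azizian et al. (2024, 2025) use this speed to describe the long-run distribution and hitting times of SGD with independent noise. In that theory the noise equilibrates before the iterate moves appreciably. This separation fails along the rare paths studied here.

Second, the square-root speed is known for time averages in a queue with *fixed* parameters. Meyn (2006) exhibits the asymmetry between their upper and lower deviations. Blanchet, Glynn and Meyn (2013), Duffy and Meyn (2014) and Bazhba et al. (2025) trace upper deviations to the area under long busy periods. That mechanism is theirs. What we add is the feedback from the learning rule within the busy period, and its consequences for optimization. Borkar et al. (2025) give a related warning: a linear recursion driven by an exogenous $M/M/1$ queue can have diverging second moments.

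Third, escape by large jumps is familiar when the driving noise is itself heavy-tailed or of Weibull type (Imkeller et al. 2009, Nguyen et al. 2019, Wang et al. 2022). Here each gradient sample has an exponential tail, and the jumps are produced by dependence. The spikes of Gess and Heydecker (2026) arise in neural network training and do not involve queueing data. Our exit-time argument follows the general plan of Freidlin and Wentzell (2012).

### Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal P_\Theta$ for the projection onto $\Theta$. For a random variable $S$, let $\Lambda_S(\beta)=\log\mathbb Ee^{\beta S}$ and $I_S(u)=\sup_\beta\{\beta u-\Lambda_S(\beta)\}$. The symbols $C$ and $\alpha$ denote large and small positive constants. They may change from line to line and never depend on $\eta$ or $t$.

## 2. Main Results

Let $\Theta=[\underline\mu,\bar\mu]\times[\underline p,\bar p]$, and write $\mu(\theta)$ and $\lambda(\theta)$ for the rates under $\theta$. Let $S_t$ and $T_t$ be the baseline service and interarrival times. Starting from $W_0=Y_0=0$, the queue and the iterate evolve by
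$$
\begin{aligned}
W_{t+1}&=\big(W_t+S_t/\mu(\theta_t)-T_t/\lambda(\theta_t)\big)^+,\\
Y_{t+1}&=\big(Y_t+S_t/\mu(\theta_t)\big)\,1\{W_{t+1}>0\},\\
\theta_{t+1}&=\mathcal P_\Theta\big(\theta_t-\eta_t\,g(\theta_t,Y_{t+1})\big).
\end{aligned}\tag{2}
$$
Thus $Y$ is the waiting time plus the age of the busy period. The gradient estimator is $g(\theta,y)=a(\theta)-b(\theta)y$, where
$$
b(\theta)=h_0\Big(\frac{\lambda(p)}{\mu},\,-\lambda'(p)\Big),\qquad
a(\theta)=\big(c'(\mu),\,-\lambda(p)-p\lambda'(p)\big)-\frac{b(\theta)}{\mu}.
$$
This is the algorithm of Che et al. (2024, Section 4). Their display has $\lambda'(p)$ in the capacity component, where differentiation of (1) gives $\lambda(p)$.

All results also cover the *capacity problem*, in which $p$ is fixed, $\theta=\mu$, and only the first components of $a$ and $b$ are kept.

**Assumption 1.** The functions $\lambda$ and $c$ are $C^2$, and $\lambda$ is nonincreasing with values in $[\underline\lambda,\bar\lambda]$, where $0<\underline\lambda\le\bar\lambda<\underline\mu$. The gradient $\nabla\ell(\theta)=\mathbb E_{\pi_\theta}[g(\theta,Y)]$ is Lipschitz.

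**Assumption 2.** The sequences $(S_t)$ and $(T_t)$ are independent and iid, with densities and mean one. The support of $S$ is $[0,\infty)$, and $\{\Lambda_S<\infty\}$ is open. For some $k$, $\mathbb P(T\le v)\ge v^k$ for all small $v>0$.

**Assumption 3.** The loss $\ell$ is strongly convex on $\Theta$, and its minimizer $\theta^*$ is interior.

The gradient identity in Assumption 1 is due to Chen et al. (2020), and Che et al. (2024) give conditions for the Lipschitz property. Assumption 2 holds for exponential and Erlang times, and for Weibull times with shape at least one. Assumption 3 is dropped in Section 4.

Extend $a,b,\mu,\lambda$ beyond $\Theta$ by composing them with $\mathcal P_\Theta$. Let $\Phi_r(\theta)$ be the flow of the vector field $b$, and let $\Psi_s(\theta)$ be the flow of $-\nabla\ell$. A *kick of size $r$* moves $\theta$ along the first flow to $\Phi_r(\theta)$.

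**Definition 1.** A *control* is a pair of step functions $u:[0,L]\to(0,\infty)$ and $v:[0,L]\to(0,1]$, with $L$ arbitrary. Its *cost* is $\int_0^L(I_S(u)+I_T(v))\,ds$. It drives the system
$$
\dot y=\frac{u}{\mu(\Phi_z(\theta))},\qquad \dot x=\frac{v}{\lambda(\Phi_z(\theta))},\qquad \dot z=y,\qquad x(0)=y(0)=z(0)=0.\tag{3}
$$
The *cost of a kick*, $J(\theta,r)$, is the infimum of the costs of controls for which $w:=y-x\ge0$ on $[0,L]$ and $z(L)\ge r$.

The functions $u$ and $v$ are local averages of the service and interarrival times. The constraint $w\ge0$ keeps the server busy, and the dependence on $z$ is the reaction of SGD.

Let $D_\delta=\{\theta\in\Theta:\ell(\theta)-\ell(\theta^*)<\delta\}$ and $\bar\delta=\min_{\partial\Theta}\ell-\ell(\theta^*)$.

**Definition 2.** For $0<\delta<\bar\delta$, a *route* is a path in $\overline{D_\delta}$ from $\theta^*$ to $\partial D_\delta$ made of finitely many kicks and pieces of gradient flow. Its cost is $\sum_iJ(\theta^{(i)},r_i)$, where the $i$-th kick starts at $\theta^{(i)}$ and has size $r_i$. Let $V(\delta)$ be the infimum of these costs.

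The function $V$ is nondecreasing, so it has at most countably many discontinuities. In the capacity problem it has none.

**Probability and timing of spikes:** Let $\tau_\delta=\min\{t:\theta_t\notin D_\delta\}$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $V$ is continuous at $\delta\in(0,\bar\delta)$. Then $0<V(\delta)<\infty$, and the following hold.*

1. *If $\eta_t=\eta_0(t+1)^{-q}$ with $0<q<1$, then for every $\theta_0\in\Theta$,*
$$
\lim_{t\to\infty}\sqrt{\eta_t}\,\log\mathbb P\big(\ell(\theta_t)-\ell(\theta^*)\ge\delta\big)=-V(\delta).
$$
2. *If $\eta_t\equiv\eta$ and $\theta_0\in D_\delta$, then as $\eta\to0$,*
$$
\sqrt\eta\,\log\mathbb E\tau_\delta\to V(\delta),\qquad \sqrt\eta\,\log\tau_\delta\to V(\delta)\ \text{ in probability}.
$$

For steps of order $t^{-1/2}$, the probability of a spike is thus $\exp(-\Theta(t^{1/4}))$. With independent draws from $\pi_{\theta_t}$ it would be at most $\exp(-\alpha t^{1/2})$; see the remark after Lemma 3. For small spikes the constant is explicit.

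**Proposition 1.** *Under Assumptions 1 and 2, $J(\theta,r)/\sqrt r\to\kappa(\theta)$ as $r\to0$, where*
$$
\kappa(\theta)^2=4\max_{\beta\ge0}\int_\beta^\infty\Big[-\Lambda_S\Big(\frac{\zeta}{\mu(\theta)}\Big)-\Lambda_T\Big(-\frac{\beta}{\lambda(\theta)}\Big)\Big]^+d\zeta.\tag{4}
$$
*If Assumption 3 also holds and $\ell$ has a Hessian $H$ at $\theta^*$, then*
$$
V(\delta)\sim\kappa(\theta^*)\Big(\frac{2\delta}{b(\theta^*)^\top H\,b(\theta^*)}\Big)^{1/4}\qquad\text{as }\delta\to0.\tag{5}
$$

In this range, making a spike sixteen times higher only doubles the exponent.

**Almost sure convergence:** With independent light-tailed noise, the classical sufficient condition is $\eta_t\log t\to0$ (Kushner and Yin 2003). The queue requires a second logarithm.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $\eta_t$ be nonincreasing with $\eta_{t+1}/\eta_t\to1$ and $\sum_t\eta_t=\infty$. If $\eta_t(\log t)^2\to0$, then $\theta_t\to\theta^*$ almost surely. Otherwise $\mathbb P(\theta_t\to\theta^*)=0$.*

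## 3. Update Frequency and Clipping

Since a spike builds up within a busy period, one might suspend updates until the queue empties. The *regenerative* scheme, in the spirit of Fu (1990), holds $\theta$ fixed through each busy period and then applies the accumulated step $\eta\sum_tg(\theta,Y_{t+1})$. It has the same step size per customer and the same limiting gradient flow as (2). Write $\tau_\delta^\circ$ for its exit time.

Another option is to keep updating but replace $Y$ by $\min\{Y,m_\eta\}$ in the estimator. Write $\tau_\delta^{\rm clip}$ for the resulting exit time.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $\theta_0=\theta^*$, $\eta_t\equiv\eta$ and $0<\delta<\bar\delta$.*

1. *In the capacity problem, both limits below exist, and*
$$
\lim_{\eta\to0}\sqrt\eta\,\log\mathbb E\tau_\delta\;>\;\lim_{\eta\to0}\sqrt\eta\,\log\mathbb E\tau_\delta^\circ .
$$
2. *If $m_\eta\to\infty$ and $\eta m_\eta\to0$, then $\liminf_{\eta\to0}\eta m_\eta\log\mathbb E\tau^{\rm clip}_\delta>0$.*

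Waiting for the queue to empty therefore makes spikes exponentially more frequent. The fully adaptive scheme adds capacity while the busy period is in progress, which limits the damage. Clipping at an arbitrarily slowly growing level brings the exponent arbitrarily close to order $1/\eta$.

## 4. Capacity Sizing with a Nonconvex Cost

Economies of scale can give $\ell$ several local minima. With independent noise, the minimum that SGD prefers in the long run depends on the barriers between them (Azizian et al. 2024). In the queue, kicks only increase capacity. Crossing a barrier upward has an exponent of order at most $\eta^{-1/2}$, whereas crossing downward has an exponent of order at least $\eta^{-1}$. The heights of the barriers then cease to matter.

**Theorem 4.** *Consider the capacity problem under Assumptions 1 and 2, with $\eta_t\equiv\eta$. Suppose $\mu^\dagger\in(\underline\mu,\bar\mu)$ satisfies $\ell'>0$ on $(\mu^\dagger,\bar\mu]$ and $\ell'<0$ on some interval immediately to its left. Then for every $\varepsilon>0$ and every initial capacity,*
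$$
\lim_{\eta\to0}\ \limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb P\big(|\mu_t-\mu^\dagger|\ge\varepsilon\big)=0 .
$$
*For small $\eta$, the corresponding long-run average of $\mathbb P(\mu_t\le\mu^\dagger-\varepsilon)$ is at most $e^{-\alpha/\eta}$.*

Nothing is assumed about the shape of $\ell$ further to the left. A large bump in $c'$ between two local minimizers makes $\ell(\mu^\dagger)-\min\ell$ as large as we please. Even when started at the global optimum, SGD eventually spends nearly all its time at $\mu^\dagger$.

## 5. A Numerical Illustration

For the $M/M/1$ queue, the integral in (4) is elementary. With $Q=(1-\beta/\mu)(1+\beta/\lambda)$,
$$
\kappa^2=4\mu\max_{0\le\beta\le\mu-\lambda}\frac{Q\log Q-Q+1}{1+\beta/\lambda}.
$$
In particular, $\kappa\sim\sqrt{\mu/8}\,(1-\lambda/\mu)^2$ in heavy traffic.

The example of Che et al. (2024) has $\lambda(p)=10/(1+e^{p-4.1})$, $c(\mu)=0.1\mu^2$ and $h_0=1$. Its optimum is $\theta^*\approx(7.10,4.02)$, where $\lambda\approx5.19$, $\kappa\approx0.086$ and $b^\top Hb\approx128$. Formula (5) gives $V(\delta)\approx0.030\,\delta^{1/4}$.

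With $\eta_t=t^{-1/2}$, the exponent $V(\delta)/\sqrt{\eta_t}$ is about $0.030(\delta t)^{1/4}$. It stays below one until $\delta t$ exceeds $10^6$, which is consistent with the persistent spikes in their experiment. This is only an indication, since our formulas are asymptotic and that experiment omits the projection.

## 6. Conclusion

For the single-server queue, adaptive data and independent data give the same order of mean error but different orders of large deviations. The difference comes from individual long busy periods. It determines the admissible step sizes, favors frequent updates, and biases nonconvex capacity sizing toward excess capacity.

Three questions remain. First, Theorem 1 excludes steps of order $1/t$, which change appreciably over one relaxation time. Second, we have not described the transition from Gaussian fluctuations to kicks; balancing the two exponents suggests that it occurs at distance $\eta^{1/3}$ from $\theta^*$. Third, in a network, different bottlenecks should produce kicks in different directions, and it is unclear which local minima they select.

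## Appendix A. Estimates for One Cycle

A *cycle* runs from a time at which $W_t=0$ to the next such time. For the cycle starting at time $0$, let $N$ be its length and put
$$
A(i)=\sum_{j\le i}Y_j,\qquad A=A(N),\qquad \Xi=N+\max_{i\le N}Y_i .
$$
For the $k$-th cycle we write $N_k,A_k,\Xi_k$. It starts at time $t_k$ from $\vartheta_k=\theta_{t_k}$, and $\mathbb E_k$ denotes expectation given the past at that time. Let $\bar n(\theta)\ge1$ be the mean cycle length when $\theta$ is held fixed.

In this appendix the steps satisfy $\eta_i\le\eta$, and $\eta_i/\eta\to1$ for each fixed $i$ as $\eta\to0$. Lemmas 1 and 2 hold with or without the projection.

**Lemma 1.** *There is $\alpha_0>0$ such that $\mathbb Ee^{2\alpha_0\Xi}\le C$ for all starting points and step sizes. Also, $\sum_{i<N}\|g(\theta_i,Y_{i+1})\|\le C(N+A)\le C\Xi^2$. Uniformly in $\theta_0\in\Theta$,*
$$
\mathbb E\sum_{i<N}\eta_i\,g(\theta_i,Y_{i+1})=\eta\big(\bar n(\theta_0)\nabla\ell(\theta_0)+o(1)\big),\qquad \mathbb EN=\bar n(\theta_0)+o(1).
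$$

*Proof.* Let $\bar N\ge1$ be the first time that the random walk with increments $S_i/\underline\mu-T_i/\bar\lambda$ is nonpositive. Then $N\le\bar N$ and $\max_iY_i\le\sum_{i<\bar N}S_i/\underline\mu$. The walk has negative drift, so Chernoff's bound gives $\bar N$ an exponential tail. The sum has one too, because
$$
\mathbb P\Big(\sum_{i<\bar N}S_i>2n\Big)\le\mathbb P(\bar N>n)+\mathbb P\Big(\sum_{i<n}S_i>2n\Big).
$$
The bound on $g$ follows from the boundedness of $a$ and $b$.

Now let $\theta_0\to\theta$ and $\eta\to0$, keeping the inputs fixed. The walk under the fixed parameter $\theta$ almost surely never equals zero at a positive time. Hence $N$ eventually equals the cycle length under $\theta$, and each $Y_i$ converges. By dominated convergence and the regenerative ratio formula, the two expectations, the first divided by $\eta$, tend to $\bar n(\theta)\nabla\ell(\theta)$ and $\bar n(\theta)$. The same argument shows that these limits are continuous in $\theta$. Compactness gives uniformity. ∎

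**Lemma 2.** *If $\gamma>0$, $|\zeta|\le C\eta\Xi^2$ and $\gamma\zeta\le\alpha_0\Xi$, then $\mathbb Ee^{\gamma\zeta}\le\exp(\gamma\mathbb E\zeta+C\gamma^2\eta^2)$.*

*Proof.* Use $e^x\le1+x+x^2e^{x^+}$ and $\mathbb E[\Xi^4e^{\alpha_0\Xi}]\le C$. ∎

Put $U(\theta)=\|\theta-\theta^*\|^2$.

**Lemma 3.** *Under Assumption 3, there is $\alpha_1>0$ with the following property. For each $\varepsilon>0$ and all small $\eta$, if $U(\theta_0)\ge\varepsilon$, then $\zeta=U(\theta_N)-U(\theta_0)$ satisfies*
$$
\mathbb E\zeta\le-\alpha\varepsilon\eta,\qquad \mathbb Ee^{\gamma\zeta}\le e^{-\alpha\varepsilon\gamma\eta}\quad\text{for }0<\gamma\le\alpha_1/\sqrt\eta .
$$

*Proof.* The projection does not increase $U$, and $\|\theta_i-\theta_0\|\le C\eta\Xi^2$ for $i\le N$. Hence
$$
\zeta\le-2\Big\langle\theta_0-\theta^*,\sum_{i<N}\eta_i\,g(\theta_i,Y_{i+1})\Big\rangle+C\eta^2\Xi^4 .
$$
Lemma 1 and strong convexity give the first bound. Since $\Theta$ is bounded, $|\zeta|\le C\min\{\eta\Xi^2,1\}\le C\sqrt\eta\,\Xi$. Lemma 2 therefore applies, and $\gamma^2\eta^2=o(\gamma\eta)$. ∎

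*Remark.* With independent draws from $\pi_{\theta_t}$, each step plays the role of a cycle and $|\zeta|\le C\eta(1+Y)$. The same proof then allows $\gamma$ of order $1/\eta$, which gives the comparison after Theorem 1.

## Appendix B. Large Deviations of One Cycle

In this appendix and in Lemmas 6 and 7, all steps lie in $[(1-o(1))\eta,\eta]$. We use the extended coefficients and omit the projection. This changes nothing until the iterate leaves $\Theta$.

Rescale time, $x$ and $y$ in (3) by $\sqrt r$, and $z$ by $r$. This gives $J(\theta,r)=\sqrt r\,\kappa(\theta,r)$. Here $\kappa(\theta,r)$ is the infimal cost for the target $z(L)\ge1$ in the system
$$
\dot y=u/\mathsf m(z),\quad\dot x=v/\mathsf l(z),\quad\dot z=y,\qquad
\mathsf m(z)=\mu(\Phi_{rz}(\theta)),\quad \mathsf l(z)=\lambda(\Phi_{rz}(\theta)).
$$
This also defines $\kappa(\theta,0)$. Call a control *$\varepsilon$-admissible* if $w\ge-\varepsilon$ and $z(L)\ge1-\varepsilon$, and *admissible* if this holds with $\varepsilon=0$.

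**Lemma 4.** *An $\varepsilon$-admissible control of cost $K$ satisfies $L+\int u\le C(K+\varepsilon)$. Moreover, $\alpha\le\kappa(\theta,r)\le C$ for all $\theta$ and $r$.*

*Proof.* Choose $\beta>0$ with $\Lambda_S(\beta/\underline\mu)+\Lambda_T(-\beta/\bar\lambda)<0$. The definition of $I_S$ and $I_T$ gives
$$
K\ge\beta w(L)+\alpha L,\qquad K\ge(\beta/\underline\mu)\int u-CL .
$$
These prove the first claim. For an admissible control, $1\le z(L)\le CL\int u\le CK^2$. Finally, the constant control $(1,\underline\lambda/\bar\mu)$ is admissible with $L=\sqrt{2\bar\mu}$. ∎

The next lemma repairs small violations of the constraints. It raises the workload by shortening interarrival times, which do not affect $y$ or $z$.

**Lemma 5.** *Fix $K$ and $R$, and let $\sigma$ be small. Let $(u,v)$ be $\sigma^5$-admissible for $(\theta,r)\in\Theta\times[0,R]$, with cost at most $K$. Set*
$$
u'=\max\{u,\sigma^2\},\qquad v'=\sigma^4\ \text{ on }[0,\sigma],\qquad v'=(1-\sigma)v+\sigma^5\ \text{ on }(\sigma,L].
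$$
*The cost increases by at most $C\sigma\log(1/\sigma)$. For any $(\theta',r')$ within $\sigma^5$ of $(\theta,r)$, the new trajectory satisfies*
$$
w'>0\ \text{ on }(0,L],\qquad |z'-z|\le C\sigma^2,\qquad |w'-w|\le C\sigma .
$$
*Consequently, $\kappa(\theta',r')\le\mathrm{cost}(u,v)+C\sigma\log(1/\sigma)$, and $\kappa$ is continuous on $\Theta\times[0,R]$.*

*Proof.* The function $I_S$ is nonincreasing on $(0,1]$ and $I_T$ is convex. Also, $I_T(\sigma^4)\le-\log\mathbb P(T\le\sigma^4)\le4k\log(1/\sigma)$. Since $L\le C$, the cost bound follows.

Because $\int u\le C$, Gronwall's inequality gives $|y'-y|+|z'-z|\le C\sigma^2$. The coefficients along the two trajectories thus have ratios $1+O(\sigma^2)$. In particular, $y\le(1+C\sigma^2)y'$, and $|x'-x|\le C\sigma$ because $v\le1$.

On $[0,\sigma]$ we have $\dot w'\ge\sigma^2/\bar\mu-\sigma^4/\underline\lambda>0$. On $[\sigma,L]$, using $x\le y+\sigma^5$,
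$$
x'\le(1-\sigma)(1+C\sigma^2)x+C\sigma^5\le(1-\sigma/2)y'+C\sigma^5 .
$$
There $y'\ge\sigma^3/\bar\mu$, so $w'\ge\sigma^4/(2\bar\mu)-C\sigma^5>0$.

Appending the control $(1,\underline\lambda/\bar\mu)$ for a time $C\sigma$ keeps $w'\ge0$ and brings $z'$ to one. This proves the bound on $\kappa(\theta',r')$. Applying it to nearly optimal controls gives continuity. ∎

Within a cycle, the iterates form an Euler scheme for $\Phi$ with steps $\eta_iY_{i+1}$, perturbed by the terms $\eta_ia(\theta_i)$. On $\{\sqrt\eta\,\Xi\le M\}$, these steps are at most $M\sqrt\eta$ and sum to at most $M^2$. The perturbations sum to $O(\sqrt\eta)$. Hence, uniformly on this event,
$$
\max_{i\le N}\big\|\theta_i-\Phi_{\eta A(i)}(\theta_0)\big\|=o(1).\tag{6}
$$
By Lemma 1, the complementary event has probability at most $Ce^{-2\alpha_0M/\sqrt\eta}$.

**Proposition 2.** *For $r,\xi>0$, uniformly in $\theta_0\in\Theta$,*
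$$
\mathbb P(\eta A\ge r)\le e^{-(J(\theta_0,r)-o(1))/\sqrt\eta},\qquad
\mathbb P(|\eta A-r|<\xi)\ge e^{-(J(\theta_0,r)+o(1))/\sqrt\eta}.
$$

*Proof.* By compactness and Lemma 5, it suffices to treat $\theta_0\to\theta$. Put $n=\sqrt{r/\eta}$. For $i=\lfloor ns\rfloor<N$, let
$$
y^n(s)=Y_i/n,\qquad x^n(s)=(Y_i-W_i)/n,\qquad z^n(s)=A(i)/n^2 .
$$

*Approximation.* Fix $M$ and a mesh $h$, and work on $\{\sqrt\eta\,\Xi\le M\}$. Let $u_j$ and $v_j$ be the sums of $S_i$ and $T_i$ over $\lfloor njh\rfloor\le i<\lfloor n(j+1)h\rfloor$, divided by $nh$. Let $L$ be the last multiple of $h$ with $\lfloor nL\rfloor<N$. Since $x^n\le y^n\le C$, we have $L+\sum_{j<L/h}h(u_j+v_j)\le C$, with $C$ independent of $h$.

Over one block, $z^n$ changes by $O(h)$. By (6), the increments over block $j$ are
$$
\Delta y^n=hu_j\Big(\frac1{\mathsf m(z^n(jh))}+O(h)\Big),\qquad
\Delta x^n=hv_j\Big(\frac1{\mathsf l(z^n(jh))}+O(h)\Big),
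$$
$$
\Delta z^n=h\,y^n(jh)+O(h^2u_j)+o(1).
$$
The fluid trajectory driven by the step functions $(u_j,v_j)$ obeys the same relations. The discrete Gronwall inequality shows that the two trajectories differ by at most $Ch$ at grid points. Between grid points, the fluid $w$ is within $Ch$ of its linear interpolation.

*Upper bound.* Suppose also that $\eta A\ge r$. The fluid trajectory then has $w\ge-Ch$ and $z(L)\ge1-Ch$. Replacing $v_j$ by $\min\{v_j,1\}$ preserves these inequalities and does not increase the cost. If $Ch\le\sigma^5$, Lemma 5 therefore gives
$$
h\sum_j\big(I_S(u_j)+I_T(v_j)\big)\ge\kappa(\theta,r)-C\sigma\log(1/\sigma).
$$
For each of the finitely many values of $L$, the nonnegative block vectors satisfying the above constraints form a compact set. The last inequality holds throughout this set, since $I_S(0)=I_T(0)=\infty$.

Cramér's upper bound for compact sets (Dembo and Zeitouni 1998) states that the probability of such a set is at most $\exp(-n(\inf h\sum_j(I_S(u_j)+I_T(v_j))-o(1)))$. Take $M$ large and then $\sigma$ small.

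*Lower bound.* Take an admissible control of cost at most $\kappa(\theta,r)+\sigma$. We may assume that $w(L)=0$ and $z(L)=1$. To see this, follow the control until time $s$ and then use the free control $(1,1)$ until $w=0$. Under the free control $\dot w\le1/\underline\mu-1/\bar\lambda<0$. The final value of $z$ is therefore continuous in $s$. It is zero for $s=0$ and at least one for $s=L$, so it equals one for some $s$.

Form $(u',v')$ as in Lemma 5. For $i<nL$, exponentially tilt $S_i$ and $T_i$ to have means $u'(i/n)$ and $v'(i/n)$. Assumption 2 guarantees that these tilts exist. Under the tilted law:

- By the law of large numbers and the block approximation, the scaled recursion without resets converges uniformly to $(x',y',z')$ in probability.
- On the first constant piece of the control, the walk with increments $S_i/\bar\mu-T_i/\underline\lambda$ has positive drift. It stays positive there with probability bounded away from zero. After that piece, $w'$ is bounded away from zero.
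- At time $nL$ the workload is at most $C\sigma n$. The cycle then ends within $C\sigma n$ further customers, with probability tending to one.

Thus $|A/n^2-1|\le C\sigma$ has tilted probability bounded away from zero. The log-likelihood ratio, divided by $n$, converges in tilted probability to the cost of $(u',v')$. Changing the measure back and letting $\sigma\to0$ proves the claim. ∎

## Appendix C. Proofs of the Results in Section 2

We first show that the iterates stay close to a path made of kicks and gradient flow.

**Lemma 6.** *Fix $\delta<\bar\delta$ and $K,L,\Delta>0$. There are $M$ and $\xi\in(0,\Delta]$ such that, for small $\eta$, the following holds on an event $G$ with $\mathbb P(G^c)\le e^{-K/\sqrt\eta}$.*

*Each of the first $L/\eta$ cycles has $\sqrt\eta\,\Xi_k\le M$. Call cycle $k$ long if $r_k:=\eta A_k>\xi$. Put $F_k=\Phi_{r_k}$ for long cycles and $F_k=\Psi_{\eta\bar n(\vartheta_k)}$ otherwise, and let $\hat\vartheta_{k+1}=F_k(\hat\vartheta_k)$. Suppose that $k\le L/\eta$, that $\vartheta_0,\dots,\vartheta_k\in D_\delta$, and that the long cycles before $k$ satisfy $\sum_j\sqrt{r_j}\le K$. Then*
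$$
\|\vartheta_k-\hat\vartheta_k\|\le C_K\big(\|\vartheta_0-\hat\vartheta_0\|+(1+L)\Delta\big),\tag{7}
$$
*provided the right side is less than the distance from $D_\delta$ to the complement of $D_{\bar\delta}$. The constant $C_K$ does not depend on $L$ or $\Delta$.*

*Proof.* The bound on $\Xi_k$ follows from Lemma 1 for large $M$. Put
$$
\zeta_k=(\vartheta_{k+1}-\vartheta_k)\,1\{\eta A_k\le\xi,\ \eta N_k\le\xi\}.
$$
Then $\|\zeta_k\|\le C\min\{\eta\Xi_k^2,\xi\}\le C\sqrt{\xi\eta}\,\Xi_k$. Apply Lemma 2 with $\gamma=\alpha/\sqrt{\xi\eta}$ to each coordinate of $\pm\zeta_k$. The maximal inequality for supermartingales gives
$$
\mathbb P\Big(\max_{k\le L/\eta}\Big\|\sum_{j<k}(\zeta_j-\mathbb E_j\zeta_j)\Big\|>\Delta\Big)\le4\exp\Big(-\frac{\alpha\Delta}{\sqrt{\xi\eta}}+\frac{CL}\xi\Big).
$$
For small $\xi$ this is $o(e^{-K/\sqrt\eta})$. Let $G$ be the event that this maximum is at most $\Delta$ and the bounds on $\Xi_k$ hold.

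By Lemma 1, $\mathbb E_j\zeta_j=-\eta\bar n(\vartheta_j)\nabla\ell(\vartheta_j)+o(\eta)$. There are at most $K/\sqrt\xi$ long cycles, and each satisfies (6). Hence the accumulated error $e_k=\sum_{j<k}(\vartheta_{j+1}-F_j(\vartheta_j))$ has norm at most $2\Delta$.

The sequence $\tilde\vartheta_k=\vartheta_k-e_k$ satisfies $\tilde\vartheta_{k+1}=F_k(\tilde\vartheta_k+e_k)-e_k$. Therefore
$$
\|\tilde\vartheta_{k+1}-F_k(\tilde\vartheta_k)\|\le2\Delta\operatorname{Lip}(F_k-\mathrm{id}).
$$
The sizes of the long cycles sum to at most $K^2$, so these Lipschitz constants sum to at most $C_K(1+L)$. The map $\Psi_s$ is nonexpansive on $D_{\bar\delta}$ by convexity, and $\Phi_r$ is $e^{Cr}$-Lipschitz. Induction gives (7) and keeps the comparison points in $D_{\bar\delta}$. ∎

With probability tending to one, no cycle among the first $L/\eta$ is long. By Lemma 1, both $\max_k\eta\Xi_k^2$ and $\max_k\eta|t_k-\sum_{j<k}\bar n(\vartheta_j)|$ tend to zero in probability over these cycles. Applying Lemma 6 at a slightly larger level gives, uniformly in $\theta_0\in D_\delta$,
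$$
\max_{t\le L/\eta}\|\theta_t-\Psi_{\eta t}(\theta_0)\|\to0\quad\text{in probability}.\tag{8}
$$

**Lemma 7.** *Let $V$ be continuous at $\delta$, and let $\sigma>0$.*

(a) *There is $\varepsilon>0$ such that, for every $L$, all small $\eta$ and all $\theta_0$ with $U(\theta_0)<\varepsilon$, the probability of leaving $D_\delta$ within $L/\eta$ cycles is at most $e^{-(V(\delta)-\sigma)/\sqrt\eta}$.*

(b) *There are $0<s_1<s_2$ such that, for all small $\eta$ and all $\theta_0\in D_\delta$,*
$$
\mathbb P\big(\theta_t\notin D_\delta\text{ for all }t\in[s_1/\eta,s_2/\eta]\big)\ge e^{-(V(\delta)+\sigma)/\sqrt\eta}.
$$

*Both statements hold with or without the projection.*

*Proof.* (a) Choose $\delta'<\delta$ with $V(\delta')>V(\delta)-\sigma/4$. Choose $K>V(\delta)+V(\delta)/\inf\kappa$, and apply Lemma 6 with $\hat\vartheta_0=\theta^*$. Let $\mathcal C$ be the sum of $J(\vartheta_k,r_k)$ over the cycles $k<L/\eta$ that start before the exit and have $\xi<r_k\le M^2$.

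Suppose that $G$ holds, that the exit occurs within these cycles, and that $\mathcal C\le V(\delta)$. Then $\sum\sqrt{r_k}\le K$ over the long cycles, so (7) applies. Let $k$ be the cycle in which the exit occurs. If it is long, (6) places the exit point within $o(1)$ of $\Phi_r(\vartheta_k)$ for some $r\le r_k$. Otherwise the exit point is within $C\xi$ of $\vartheta_k$.

Take $\varepsilon$ small, independently of $L$, and then $\Delta$ small. In either case the comparison path reaches $\partial D_{\delta'}$. Stopping it there gives a route, and $J$ is nondecreasing in $r$. Uniform continuity of $\kappa$ on $\Theta\times[0,K^2]$ now gives
$$
V(\delta')\le\sum_{k\ \rm long}\kappa(\hat\vartheta_k,r_k)\sqrt{r_k}\le\mathcal C+\sigma/4 .
$$
On $G$, an exit therefore forces $\mathcal C\ge V(\delta)-\sigma/2$.

It remains to bound the tail of $\mathcal C$. Fix $\chi\in(0,1)$. Choose a partition $\xi=\rho_0<\dots<\rho_m=M^2$ such that $\chi J(\theta,\rho_{i+1})\le J(\theta,\rho_i)-\alpha$ for all $i$ and $\theta\in\Theta$. For small $\eta$ and $\vartheta_k\in\Theta$, Proposition 2 gives
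$$
\mathbb E_k\big[e^{\chi J(\vartheta_k,r_k)/\sqrt\eta};\ \xi<r_k\le M^2\big]\le me^{-\alpha/(2\sqrt\eta)}\le\eta .
$$
Thus $\mathbb Ee^{\chi\mathcal C/\sqrt\eta}\le e^{L+1}$. Markov's inequality with $\chi$ close to one proves (a).

(b) Choose $\delta'\in(\delta,\bar\delta)$ and a route to $\partial D_{\delta'}$ of cost below $V(\delta)+\sigma/2$. Precede it by a piece of gradient flow long enough to bring all of $D_\delta$ close to $\theta^*$. Let $s$ be the total duration of the flow pieces.

By (8), the iterates follow each flow piece with probability tending to one. By Proposition 2 and (6), they follow each kick to any fixed accuracy in one cycle of $O(\eta^{-1/2})$ customers. The logarithmic cost of doing so is at most $(J+o(1))/\sqrt\eta$, where $J$ is evaluated at the actual starting point.

Use the Markov property at cycle starts and the continuity of $J$. With probability at least $e^{-(V(\delta)+3\sigma/4)/\sqrt\eta}$, a cycle starts as close as we wish to $\partial D_{\delta'}$ at time $(s+o(1))/\eta$. By (8), the iterates then remain outside $D_\delta$ for $3s'/\eta$ customers, for some $s'>0$, with probability tending to one. Take $s_1=s+s'$ and $s_2=s+2s'$. The whole path stays in the interior of $\Theta$. ∎

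**Proof of Theorem 1.** The capacity component of $b$ is bounded below, so a single kick reaches $\partial D_\delta$. Hence $V(\delta)<\infty$. Gradient flow does not increase $\ell$, and a kick of size $r$ increases it by at most $Cr$. Every route therefore costs at least $\alpha\sum_i\sqrt{r_i}\ge\alpha\sqrt{\delta/C}$.

Fix $\sigma$ and take $\varepsilon$ from Lemma 7(a). Apply Lemma 3 with $\gamma=\alpha_1/\sqrt\eta$. From any cycle start, and for $L$ large,
$$
\mathbb P\big(U(\vartheta_k)\ge\varepsilon\text{ for all }k\le L/\eta\big)\le e^{(C-\alpha\varepsilon L)/\sqrt\eta}\le e^{-V(\delta)/\sqrt\eta}.\tag{9}
$$

*Case 2.* By (8), with probability tending to one, a cycle starts in $\{U<\varepsilon\}$ before the exit. From any such start, Lemma 7(a) and (9) bound the probability of exiting before the next such start by $2e^{-(V(\delta)-\sigma)/\sqrt\eta}$. A union bound gives
$$
\mathbb P\big(\tau_\delta\le e^{(V(\delta)-2\sigma)/\sqrt\eta}\big)\to0 .
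$$
Conversely, by Lemma 7(b), each successive group of $\lceil s_2/\eta\rceil$ cycles produces an exit with conditional probability at least $e^{-(V(\delta)+\sigma)/\sqrt\eta}$. Since $\mathbb E_kN_k\le C$,
$$
\mathbb E\tau_\delta\le C\eta^{-1}e^{(V(\delta)+\sigma)/\sqrt\eta}.
$$
These two bounds and Markov's inequality give both limits.

*Case 1.* Later steps do not affect $\theta_t$, so we may freeze the step size after time $t$. Since $1/\eta_t=o(t)$, all steps from time $t-O(1/\eta_t)$ onward are then $(1+o(1))\eta_t$. The preceding estimates apply from that time.

By Lemma 1 and Chernoff's bound, $\lceil L/\eta_t\rceil+2$ consecutive cycles contain at most $CL/\eta_t$ customers, except with probability $e^{-\alpha/\eta_t}$. Take a union bound over the possible starting times before $t$. Outside an event of probability $te^{-\alpha/\eta_t}$, more than $L/\eta_t$ cycles start in $[t-CL/\eta_t,t]$. By (9), one of them starts in $\{U<\varepsilon\}$, except with probability $e^{-(V(\delta)-o(1))/\sqrt{\eta_t}}$. Lemma 7(a), applied from that start, gives the upper bound.

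For the lower bound, consider the first cycle start after time $t-(s_1+s_2)/(2\eta_t)$. With probability tending to one it occurs within $C\log t$ customers. By the upper bound and a union bound, the iterate at that time is in $D_\delta$ with probability tending to one. Lemma 7(b) completes the proof. ∎

**Proof of Proposition 1.** Lemma 5 gives $J(\theta,r)/\sqrt r\to\kappa(\theta,0)$, the value of the problem with constant rates $\mu$ and $\lambda$. Put $F(\zeta)=-\Lambda_S(\zeta/\mu)-\Lambda_T(-\beta/\lambda)$.

Take $\beta\ge0$ and $d>0$ with $\Gamma:=\int_\beta^{\beta+d}F(\zeta)\,d\zeta>0$. For an admissible control, set $\zeta(s)=\beta+d(1-s/L)$. By the definition of $I_S$ and $I_T$, its cost is at least
$$
\int_0^L\big(\zeta\dot y-\beta\dot x+F(\zeta)\big)ds=\beta w(L)+\frac dLz(L)+\frac Ld\,\Gamma\ \ge\ 2\sqrt\Gamma.\tag{10}
$$

The function $F$ decreases to $-\infty$ at the right end of its domain. Moreover, $F(\beta)=-\log\mathbb Ee^{\beta(S/\mu-T/\lambda)}$ is zero at $\beta=0$, positive for small $\beta>0$, and eventually negative. Hence $\Gamma$ has a positive interior maximum over $(\beta,d)$, equal to the maximum in (4). With $v=\Lambda_T'(-\beta/\lambda)$, the first-order conditions are
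$$
F(\beta+d)=0,\qquad F(\beta)=dv/\lambda .
$$
Take $L=d/\sqrt\Gamma$, this constant $v$, and $u(s)=\Lambda_S'(\zeta(s)/\mu)$. Then $y(s)=(L/d)F(\zeta(s))$, so $w(L)=0$ and $z(L)=1$. Since $u$ decreases, $w$ is concave and hence nonnegative. This control attains equality in (10). Approximation by step functions and Lemma 5 prove (4).

For (5), put $B^2=b(\theta^*)^\top Hb(\theta^*)$. One kick of size $(1+o(1))\sqrt{2\delta}/B$ reaches $\partial D_\delta$, which gives the upper bound.

For the lower bound, consider $\sqrt{2(\ell-\ell(\theta^*))}$. It decreases under gradient flow. Along a kick in $\overline{D_\delta}$, its derivative is at most $B+o(1)$, by the Cauchy–Schwarz inequality for $H$. Every route thus has $\sum_ir_i\ge(1-o(1))\sqrt{2\delta}/B$. All its kicks have size $o(1)$ and start within $o(1)$ of $\theta^*$. Continuity of $\kappa$ and $\sum_i\sqrt{r_i}\ge(\sum_ir_i)^{1/2}$ finish the proof. ∎

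**Proof of Theorem 2.** *Sufficiency.* Fix $\varepsilon>0$. We first show that infinitely many cycles start in $\{U<\varepsilon\}$. On the event that only finitely many do, Lemma 3 and supermartingale convergence give $\sum_k\eta_{t_k}<\infty$. Since $\mathbb E_kN_k\le C$, it follows that $\sum_t\eta_t\le\sum_k\eta_{t_k}N_k<\infty$ almost surely on that event. The event is therefore null.

For large $t$, consider the following two events.

- A cycle starts at $t$ and changes $U$ by more than $\varepsilon$ at some point. By Lemma 1, this has probability at most $Ce^{-\alpha\sqrt{\varepsilon/\eta_t}}$.
- A cycle starts at $t$ with $U\le2\varepsilon$, and the values at later cycle starts reach $3\varepsilon$ before falling below $\varepsilon$. By Lemma 3 with $\gamma=\alpha_1/\sqrt{\eta_t}$ and optional stopping, this has probability at most $e^{-\alpha_1\varepsilon/\sqrt{\eta_t}}$.

Both bounds are summable when $\eta_t(\log t)^2\to0$. By the Borel–Cantelli lemma, $\limsup_tU(\theta_t)\le4\varepsilon$ almost surely.

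*Necessity.* Call a customer *heavy* if $S\ge1$ and $T<\underline\lambda/\bar\mu$. Customers are heavy independently, with positive probability. After $i$ consecutive heavy customers, $Y\ge i/\bar\mu$, so the capacity component of $-g$ is at least $\alpha i-C$. For large $m$, a run of $m$ heavy customers ending by time $t$ thus raises the capacity by $\alpha\eta_tm^2$ during its second half, or takes it to $\bar\mu$.

Split $[t/2,t]$ into blocks of length $\lceil\alpha\log t\rceil$. For small $\alpha$, each block is entirely heavy with probability at least $t^{-1/2}$. By the Borel–Cantelli lemma, such a block exists for all large $t$, almost surely. If $\limsup_t\eta_t(\log t)^2>0$, the capacity therefore cannot converge to an interior point. ∎

## Appendix D. Proofs of the Results in Sections 3 and 4

**Proof of Theorem 3.** *Case 1.* For the regenerative scheme, the coefficients are constant within each cycle. Appendices A–C apply with the kick $\theta+rb(\theta)$ and the cost $\kappa(\theta)\sqrt r$. Case 2 of Theorem 1 thus holds with the corresponding route cost $V^\circ$.

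In one dimension, every route ends at the right endpoint of $D_\delta$. It can be extended by a kick of size $r$ at cost $O(\sqrt r)$. Hence $V$ and $V^\circ$ are continuous, and both limits exist.

We claim that, for kicks that stay in $\Theta$,
$$
\kappa(\theta,r)\ge\kappa(\theta)+\alpha r.\tag{11}
$$
Take a nearly optimal admissible control. By Lemma 4, $y\le C$, so $z$ spends time at least $\alpha$ in each of $[1/3,2/3]$ and $[2/3,1]$. The cost is bounded and $I_S(0+)=\infty$. Jensen's inequality thus gives $\int u\ge\alpha$ over the first of these two periods.

Run the same control with the rates frozen at $\theta$, and mark that trajectory by $\circ$. Since $\mathsf m$ is nondecreasing, $y^\circ\ge y$ and $w^\circ\ge w$. Also $\mathsf m(1/3)\ge\mathsf m(0)+\alpha r$, so $y^\circ-y\ge\alpha r$ throughout the second period. Hence $z^\circ(L)\ge1+\alpha r$. By scaling, the control costs at least $\kappa(\theta)\sqrt{1+\alpha r}$. As $r$ is bounded, (11) follows.

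Now take a route of cost at most $V(\delta)+1$. Since $b(\mu)=h_0\lambda/\mu$ decreases, each of its kicks has the same endpoint as a regenerative kick of no greater size. Therefore
$$
V^\circ(\delta)\le\sum_i\kappa(\theta^{(i)})\sqrt{r_i}\le\sum_iJ(\theta^{(i)},r_i)-\alpha\sum_ir_i^{3/2}.
$$
We have $\sum_ir_i\ge\delta/C$ and $\sum_i\sqrt{r_i}\le C$. By the Cauchy–Schwarz inequality, $\sum_ir_i^{3/2}\ge(\sum_ir_i)^2/\sum_i\sqrt{r_i}\ge\alpha\delta^2$. Taking the infimum over routes gives $V^\circ(\delta)<V(\delta)$.

*Case 2.* Since $m_\eta\to\infty$, the proof of Lemma 1 is unchanged. A cycle now moves the iterate by at most $C\eta m_\eta N$. Hence Lemma 3 holds with $\gamma=\alpha/(\eta m_\eta)$.

Choose $\varepsilon$ with $\{U\le4\varepsilon\}\subset D_\delta$. An exit requires one of the two events in the sufficiency proof of Theorem 2. At any given time, these now have probability at most $Ce^{-\alpha/(\eta m_\eta)}$. Thus $\mathbb P(\tau_\delta^{\rm clip}\le n)\le Cne^{-\alpha/(\eta m_\eta)}$ for all $n$, which proves the claim. ∎

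**Proof of Theorem 4.** We may take $\varepsilon$ small. Put $m_1=\mu^\dagger-\varepsilon/4$ and $m_2=\mu^\dagger-\varepsilon/2$, so that $\ell'\le-\alpha$ on $[m_2,m_1]$. Since $bY\ge0$, the capacity falls by at most $C\eta$ per customer. For a small constant $\alpha_2$, let
$$
\gamma=\alpha_2/\eta,\qquad f(\mu)=\min\{1,e^{\gamma(m_2-\mu)}\}.
$$
We bound the drift of $f$ over a cycle in three regions.

- If $\vartheta_k\in[m_2,m_1]$, then $\zeta=\vartheta_k-\vartheta_{k+1}\le C\eta N_k$. Lemma 1 gives $\mathbb E_k\zeta\le-\alpha\eta$; the projection contributes only $o(\eta)$ from an interior start. For small $\alpha_2$, Lemma 2 gives $\mathbb E_kf(\vartheta_{k+1})\le f(\vartheta_k)$.
- If $\vartheta_k>m_1$, then $\mathbb E_kf(\vartheta_{k+1})\le e^{-\gamma\varepsilon/4}\,\mathbb E_ke^{C\alpha_2N_k}\le Ce^{-\gamma\varepsilon/4}$.
- If $\vartheta_k<m_2$, an initial run of $C/\sqrt\eta$ heavy customers takes the capacity to $\bar\mu$. Falling back to $m_1$ within the same cycle requires $N_k\ge\alpha/\eta$, which has probability at most $e^{-\alpha/\eta}$. Hence $\vartheta_{k+1}\ge m_1$ with probability at least $e^{-C/\sqrt\eta}$. On that event $f$ drops from one to below $1/2$.

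Together these give
$$
\mathbb E_kf(\vartheta_{k+1})-f(\vartheta_k)\le Ce^{-\gamma\varepsilon/4}-\tfrac12e^{-C/\sqrt\eta}\,1\{\vartheta_k<m_2\}.
$$
Summing over $k$, we obtain for small $\eta$
$$
\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb P(\vartheta_k<m_2)\le e^{-\alpha/\eta}.
$$
The first $n$ customers belong to the first $n$ cycles. The number of them with $\mu_t\le\mu^\dagger-\varepsilon$ is at most
$$
\sum_{k<n}N_k\big(1\{\vartheta_k<m_2\}+1\{C\eta N_k\ge\varepsilon/2\}\big).
$$
Lemma 1 now gives the stated bound for low capacities.

For high capacities, use $U^+(\mu)=((\mu-\mu^\dagger)^+)^2$. It has a Lipschitz derivative and is not increased by the projection. As in Lemma 3,
$$
\mathbb E_kU^+(\vartheta_{k+1})-U^+(\vartheta_k)\le-\alpha\eta\,1\{\vartheta_k\ge\mu^\dagger+\varepsilon/2\}+o(\eta).
$$
The long-run fraction of cycles that start above $\mu^\dagger+\varepsilon/2$ thus tends to zero with $\eta$. A cycle that starts below this level can reach $\mu^\dagger+\varepsilon$ only if $C\eta\Xi_k^2\ge\varepsilon/2$. By Lemma 1, $\mathbb E_k[N_k;\,C\eta\Xi_k^2\ge\varepsilon/2]\to0$ uniformly. Counting customers as before completes the proof. ∎
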